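# Damped Approximation of Differential Games with Impulse Controls: Selection under Reversible Impulses and an Example of Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Asri and Lalioui approximate the double-obstacle Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation of a deterministic zero-sum impulse game by a scheme with time step $h$, in which both intervention operators are multiplied by a factor $\Phi(h)<1$ tending to $1$. We ask what this scheme computes when the players can undo each other's impulses. The equation may then have a continuum of solutions. We work with Lipschitz data and time-independent impulses whose costs are bounded away from zero. Suppose that each impulse can be undone by the opponent at the same price, and that prices satisfy the triangle inequality. We prove that the scheme converges uniformly to a limit independent of $\Phi$. The limit is the unique bounded uniformly continuous viscosity solution of a new equation, whose obstacles are truncated at half the impulse cost. The error is $O(1-\Phi(h)+|\log h|^{-1/2})$, and it is $O(1-\Phi(h)+\sqrt h)$ for state-independent jumps and costs. The term $1-\Phi(h)$ is sharp. We also construct state-independent costs arbitrarily close to reversible ones, and a sign-changing running gain, for which the scheme diverges for every continuous $\Phi$.

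***MS Classifications (2020)*** 49L25, 49N25, 49N70, 65M12, 65M15.

**Nomenclature**

| | | | |
|---|---|---|---|
| BUC | Bounded uniformly continuous | $v_h$ | Solution of the damped scheme |
| $M,N$ | Intervention operators | $u_h$ | Solution of the truncated scheme |
| $M_\mu,N_\mu$ | Truncated operators | $v^*$ | Solution of the truncated equation |

## 1 Introduction

Dynamic programming turns a differential game into a nonlinear partial differential equation, whose viscosity solution can be computed by monotone schemes. The usual proof of convergence [1] requires a comparison principle. If the equation has several solutions, a scheme may select one of them, or it may have no limit. We study this alternative for the scheme of El Asri and Lalioui [6].

### 1.1 Differential Game with Impulses for Both Players

In [6], a state $y\in\mathbb R^n$ follows $\dot y=b(s,y;\theta)$ on $[0,T]$. The maximizing player-$\xi$ chooses $\theta$. He may also move the state to $y+g_\xi(y;\xi)$, $\xi\in U$, by paying $c(y;\xi)$ to his opponent. The minimizing player-$\eta$, who has priority, may move it to $y+g_\eta(y;\eta)$, $\eta\in V$, by paying $\chi(y;\eta)$. There is a running gain $f$, a terminal gain $G$ and a discount rate $\lambda>0$.

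### 1.2 HJBI Equation, Approximate Equation and Truncated Equation

Put $H(s,y,p)=\inf_\theta\{-p\cdot b(s,y;\theta)-f(s,y;\theta)\}$ and

$$Mw(y)=\sup_{\xi\in U}\{w(y+g_\xi)-c\},\qquad Nw(y)=\inf_{\eta\in V}\{w(y+g_\eta)+\chi\},$$

where the arguments $(y;\xi)$ and $(y;\eta)$ are omitted. The equation of the game is

$$\max\bigl\{\min[-\partial_sv+\lambda v+H(s,y,D_yv),\ v-Mv];\ v-Nv\bigr\}=0,\qquad v(T)=G.\tag{HJBI}$$

Let $\Phi$ be continuous, with $\Phi(0)=1$ and $0<\Phi(h)<1$ for small $h>0$. We call $\Phi$ a *damping function*. On the grid $I_h=\{T,T-h,T-2h,\dots\}\cap[0,T]$, the scheme of [6] is

$$v_h(s)=\min\bigl\{\Phi(h)Nv_h(s),\ \max\{\Phi(h)Mv_h(s),\ S_h^sv_h(s+h)\}\bigr\},\qquad v_h(T)=G,\tag{HJBI$_h$}$$

where $S^s_hw(y)=\sup_\theta\{(1-\lambda h)w(y+hb(s,y;\theta))+hf(s,y;\theta)\}$.

The damping makes the scheme a contraction. It also assigns a value to an endless exchange of impulses. If each player keeps undoing the other's move at price $d$, the payments $d-d+d-\cdots$ have damped sum $\Phi d/(1+\Phi)$, which tends to $d/2$. This suggests the operators

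$$M_1w(y)=\sup_{\xi\in U}\min\Bigl\{w(y+g_\xi)-c,\ -\frac c2\Bigr\},\qquad N_1w(y)=\inf_{\eta\in V}\max\Bigl\{w(y+g_\eta)+\chi,\ \frac\chi2\Bigr\},$$

and the *truncated equation*

$$\max\bigl\{\min[-\partial_sv+\lambda v+H(s,y,D_yv),\ v-M_1v];\ v-N_1v\bigr\}=0,\qquad v(T)=G.\tag{HJBI$^*$}$$

### 1.3 Impulse Games, Vanishing Discount and the Lilypond Model

Cosso [3] proved uniqueness for double-obstacle impulse equations under an inequality linking the two costs. Perninge [12] treats state-dependent jumps and costs under a no-free-loop condition. Both conditions exclude an impulse that the opponent can undo at the same price. Discrete approximations with one impulse player were studied by El Farouq [7]. Without impulses, error bounds of order $\sqrt h$ are classical [2, 13], and we use the classical method of doubling variables.

Letting $\Phi(h)\to1$ is a vanishing discount problem. For convex Hamilton-Jacobi equations and their discrete analogue, convergence is due to Davini, Fathi, Iturriaga and Zavidovique [4, 5]. With two players it can fail, as shown by Vigeral [14] for stochastic games and by Ziliotto [15] for non-convex Hamiltonians; see also Ishii [10]. Our divergent example borrows the mechanism of [14, 15], in which the advantage passes from one player to the other as the scale changes. Here it must be realized by deterministic translations with state-independent prices.

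The operators $M_1,N_1$ are related to the lilypond model of Häggström and Meester [8], where balls grow at equal speed until they touch. Uniqueness for that model is proved in [9]. Lemma 3.1 below is a quantitative counterpart of the descending chain argument used in that theory; see [11, Lemma 2.2].

### 1.4 Contributions and Outline

Section 2 states the assumptions. Section 3 proves that (HJBI$^*$) is well posed, with no relation required between the impulses of the two players. Section 4 proves that, for reversible impulses whose prices satisfy the triangle inequality, $v_h$ converges to the solution of (HJBI$^*$) at an explicit rate. To our knowledge, this selection principle is new. Section 5 solves an example in which (HJBI) has a continuum of solutions. Section 6 gives nearly reversible costs for which $v_h$ diverges.

Both examples satisfy the stated hypotheses of [6]. Consequently, Theorems 3.2, 3.3 and 4.2 in the arXiv version of [6] (comparison, uniqueness and convergence) need further assumptions.

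## 2 Problem Formulation and Preliminary Results

### 2.1 Assumptions

The sets $U,V$ are nonempty. The following four assumptions hold throughout.

- **[H$_{b,f}$] (Dynamics and Running Gain)** The functions $b,f$ are bounded, and Lipschitz in $(s,y)$ uniformly in $\theta$.
- **[H$_g$] (Jumps)** The maps $g_\xi,g_\eta$ are independent of time, and Lipschitz in $y$ uniformly in $\xi,\eta$.
- **[H$_{c,\chi}$] (Costs)** The costs are independent of time, $L$-Lipschitz in $y$, and bounded below by some $c_0>0$.
- **[H$_G$] (Terminal Gain)** The function $G$ is bounded and Lipschitz, and $MG\le G\le NG$.

The next two are used only where stated.

- **[H$_{rev}$] (Reversible Impulses)** For all $x,y$, with $\inf\emptyset=+\infty$,
$$d(x,y):=\inf\{c(x;\xi):x+g_\xi(x;\xi)=y\}=\inf\{\chi(y;\eta):y+g_\eta(y;\eta)=x\}.$$
Moreover $d(x,z)\le d(x,y)+d(y,z)$ for all $x,y,z$.
- **[H$_{tr}$] (Translations)** The functions $g_\xi,g_\eta,c,\chi$ do not depend on $y$. We then take $L=0$.

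Both hold if $g_\xi=\xi$, $g_\eta=\eta$, $c$ is subadditive on a convex cone $U$, $V=-U$ and $\chi(\eta)=c(-\eta)$. Assumption H$_{rev}$ also holds if each player may jump to any point at price $c_0$ plus a common Lipschitz metric.

We write $\|\cdot\|$ for the supremum norm and fix $K\ge\max\{1,\|G\|,\|f\|/\lambda\}$. Constants $C$ depend only on the data and on $K$, never on $h$ or $\Phi$. Time steps are smaller than $1/\lambda$. We set

$$E(h)=\sqrt h\ \text{ under H}_{tr},\qquad E(h)=|\log h|^{-1/2}\ \text{ otherwise}.$$

Viscosity solutions are defined as in [6]: test functions touch at points of $[0,T)\times\mathbb R^n$, and the nonlocal operators act on the function itself.

### 2.2 Damped and Truncated Operators

For $0<\mu<1$ and bounded $a$, let $R_\mu a$ be the bounded solution of

$$w=\min\{\mu Nw,\max\{\mu Mw,a\}\}.\tag{2.1}$$

The right side is a $\mu$-contraction which preserves the ball $\|w\|\le\|a\|$. Hence $R_\mu a$ exists and is unique. The inequality $\|w-w'\|\le\max\{\mu\|w-w'\|,\|a-a'\|\}$ shows that $R_\mu$ is nonexpansive. The scheme reads $v_h(s)=R_{\Phi(h)}S_h^sv_h(s+h)$.

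**Definition 2.1 (Truncated Operators).** For $0<\mu\le1$, let

$$M_\mu w(y)=\mu\sup_{\xi}\min\Bigl\{w(y+g_\xi)-c,\frac{-c}{1+\mu}\Bigr\},\qquad N_\mu w(y)=\mu\inf_{\eta}\max\Bigl\{w(y+g_\eta)+\chi,\frac{\chi}{1+\mu}\Bigr\}.$$

These operators are monotone and nonexpansive. They satisfy $M_\mu\le\mu M$, $N_\mu\ge\mu N$ and $M_\mu w<0<N_\mu w$. Changing signs and exchanging the players interchanges them.

**Lemma 2.1.** *Write $S=S_h^s$. For bounded $w,w'$ we have $\sup(Sw-Sw')\le(1-\lambda h)\sup(w-w')$. If $\|w\|\le K$, then:*

1. *$\|Sw\|\le K$;*
2. *$\|Sw-w\|\le Ch(1+\operatorname{Lip}w)$ and $\operatorname{Lip}(Sw)\le(1+Ch)\operatorname{Lip}w+Ch$;*
3. *if $\psi$ is increasing on $[-K,K]$, $\psi(0)=0$ and $\psi-\mathrm{id}$ is $\ell$-Lipschitz there, then $\|\psi(Sw)-S(\psi(w))\|\le3\lambda K\ell h$.*

*Proof.* Only the last item is not immediate from the definition. Put $\vartheta=\psi-\mathrm{id}$ and $p'=(1-\lambda h)p+hf$, where $|p|\le K$. Then

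$$|\psi(p')-(1-\lambda h)\psi(p)-hf|=|\vartheta(p')-\vartheta(p)+\lambda h\vartheta(p)|\le3\lambda K\ell h.$$

Take $p=w(y+hb)$, and use that $\psi$ commutes with the supremum over $\theta$. ∎

In particular $|v_h|\le K$.

## 3 Viscosity Solution of the Truncated Equation

### 3.1 The Stationary Problem

The operators $M_1,N_1$ are not strict contractions. The following lemma replaces that property. For $0\le\varepsilon\le1/(8K)$, put $\psi_\pm(p)=p\pm\varepsilon p^2$. On $[-2K,2K]$ both functions have slopes in $[\frac12,\frac32]$.

**Lemma 3.1.** *Let $u,v:\mathbb R^n\to[-K,K]$ satisfy $u\le N_1u$ and $v\ge M_1v$. Put $\Psi(x,y)=\psi_-(u(x))-\psi_+(v(y))$. Suppose that $\Psi(x,y)>L|x-y|$, and that*

$$u(x)\le M_1u(x)\quad\text{or}\quad v(y)\ge N_1v(y).$$

*Then for every $\tau'>0$ there is an impulse which, applied to both $x$ and $y$, gives points $x',y'$ with*

$$\Psi(x',y')\ge(1+2\varepsilon c_0)\Psi(x,y)-2L|x-y|-\tau'.$$

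*Proof.* Replacing $(u,v,x,y)$ by $(-v,-u,y,x)$ and exchanging the players interchanges the two cases. So assume $v(y)\ge N_1v(y)$. Write $p=u(x)$, $q=v(y)$, $e=L|x-y|$ and $\Psi=\Psi(x,y)$. Then $p-q\ge\Psi>e$.

Let $0<\tau<\frac12\min\{K,\Psi-e\}$. Choose $\eta$ such that, with $d=\chi(y;\eta)$,

$$q\ge\max\{v(y')+d,\ d/2\}-\tau.$$

Then $p>d/2+e\ge\chi(x;\eta)/2$. The inequality $u\le N_1u$ therefore forces $p\le u(x')+\chi(x;\eta)$. Thus

$$u(x')\ge p-d-e,\qquad v(y')\le q-d+\tau.$$

Since $d\le2q+2\tau$, both $p-d$ and $q-d$ lie in $[-2K,2K]$. Hence

$$\Psi(x',y')+\tfrac32(e+\tau)\ge\psi_-(p-d)-\psi_+(q-d)=\Psi+2\varepsilon d\,(p+q-d).$$

Finally, $d\ge c_0$ and $p+q-d=(p-q)+(2q-d)\ge\Psi-2\tau\ge0$. Taking $\tau$ small gives the claim. ∎

**Proposition 3.1.** *If bounded functions $u,v,a,a'$ satisfy*

$$u\le\min\{N_1u,\max\{M_1u,a\}\},\qquad v\ge\min\{N_1v,\max\{M_1v,a'\}\},$$

*then $\sup(u-v)\le\sup(a-a')^+$. For each bounded $a$, the equation $w=\min\{N_1w,\max\{M_1w,a\}\}$ has a unique bounded solution $R_1a$, and $\|R_1a\|\le\|a\|$.*

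*Proof.* Enlarge $K$ so that it bounds $u$ and $v$, and let $\varepsilon>0$ be small. Note that $v\ge M_1v$, because $M_1v<N_1v$. Suppose $m=\sup_x\Psi(x,x)>0$.

Where $u\le M_1u$ or $v\ge N_1v$, Lemma 3.1 gives $\Psi(x,x)\le m/(1+2\varepsilon c_0)$. Elsewhere $u\le a$ and $v\ge a'$, so $\Psi(x,x)\le\sup(a-a')$. Therefore $m\le\sup(a-a')^+$, which is also true if $m\le0$. Let $\varepsilon\to0$.

This gives uniqueness. The right side of the equation is a monotone map of the complete lattice $\{w:\|w\|\le\|a\|\}$ into itself. Tarski's fixed point theorem gives existence. ∎

Thus $R_1$ is nonexpansive. It fixes every $a$ with $M_1a\le a\le N_1a$, so $R_1G=G$ and $R_1R_1=R_1$. Define the *truncated scheme* on $I_h$ by

$$u_h(T)=G,\qquad u_h(s)=R_1S_h^su_h(s+h).$$

**Lemma 3.2.** *We have $|u_h|\le K$ and $\|u_h(s)-G\|\le C(T-s)$. Under H$_{tr}$, the function $u_h$ is $C$-Lipschitz on $I_h\times\mathbb R^n$.*

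*Proof.* The first bound follows from Lemma 2.1 and Proposition 3.1. Since $R_1G=G$,

$$\|u_h(s)-G\|\le\|S_h^su_h(s+h)-G\|\le\|u_h(s+h)-G\|+Ch.$$

Under H$_{tr}$, the map $R_1$ commutes with translations, so it does not increase Lipschitz constants. Lemma 2.1 then gives $\operatorname{Lip}u_h(s)\le C$. As $R_1$ fixes $u_h(s+h)$, we also have

$$\|u_h(s)-u_h(s+h)\|\le\|S_h^su_h(s+h)-u_h(s+h)\|\le Ch.\qquad∎$$

### 3.2 Comparison Estimate

We treat the scheme and the equation together, with $I_0=[0,T]$.

**Definition 3.1.** Let $h\ge0$. A bounded function $u$ on $I_h\times\mathbb R^n$ is an *$h$-sub-solution* if, for $s<T$, it satisfies $u\le N_1u$ everywhere and the following inequality wherever $u>M_1u$:

- for $h>0$, $\ u(s)\le S_h^su(s+h)$;
- for $h=0$, $\ -\partial_su+\lambda u+H(s,y,D_yu)\le0$ in the viscosity sense.

An *$h$-super-solution* satisfies $u\ge M_1u$ for $s<T$, and the reverse inequality wherever $u<N_1u$. For $h=0$ we require $u$ to be BUC.

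The function $u_h$ is both an $h$-sub-solution and an $h$-super-solution. For $h=0$ the definition describes the BUC viscosity sub- and super-solutions of (HJBI$^*$), apart from the terminal condition. Indeed, $M_1u$ and $N_1u$ are continuous, $M_1u<N_1u$, and the points admitting a test function are dense.

**Lemma 3.3.** *Let $u$ be an $h$-sub-solution with $|u|\le K$, and let $\phi\in C^2(\mathbb R^{1+n})$ have second derivatives bounded by $\Lambda$. Suppose $z=(t,x)$ maximizes $\psi_-(u)-\phi$ on $I_h\times\mathbb R^n$ up to an error $\beta\ge0$, with $\beta=0$ if $h=0$. If $t<T$ and $u(z)>M_1u(z)$, then*

$$-\partial_s\phi(z)+\lambda\psi_-(u(z))+H(z,D_y\phi(z))\le C\bigl(\varepsilon+h\Lambda+h|\nabla\phi(z)|\bigr)+\beta/h,$$

*where $0/0=0$. The symmetric statement, with $\psi_+$ and minima, holds for super-solutions.*

*Proof.* Put $W=\psi_-(u)$. If $h>0$, Lemma 2.1 gives $W(t,x)\le S_h^tW(t+h)(x)+C\varepsilon h$. Taylor's formula gives, for each $\theta$,

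$$W(t+h,x+hb)\le W(z)+\beta+h\bigl(\partial_s\phi(z)+D_y\phi(z)\cdot b\bigr)+C\Lambda h^2.$$

Substitute this into the previous inequality and divide by $h$.

If $h=0$, a function $\psi_-^{-1}(\phi+\text{const})$ touches $u$ from above at $z$. Its gradient there is $\nabla\phi(z)/(1-2\varepsilon u(z))$. Multiply the viscosity inequality by $1-2\varepsilon u(z)$. The result differs from the required expression by $O(\varepsilon)$, in the terms containing $u$ and $f$. The proof for super-solutions is the same with the inequalities reversed. ∎

**Theorem 3.1 (Comparison Estimate).** *Let $u$ be an $h$-sub-solution and $v$ an $h'$-super-solution, both bounded by $K$, where $0<\max\{h,h'\}\le k$ and $k$ is small. Assume*

$$u(s)\le G+\omega(T-s),\qquad v(s)\ge G-\omega(T-s)$$

*for a nondecreasing modulus $\omega$. Then, whenever $|z-z'|\le\sqrt k$,*

$$u(z)-v(z')\le C|\log k|^{-1/2}+\omega(Ck^{1/8}).$$

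*If H$_{tr}$ holds, $u=u_h$ and $v=u_{h'}$, the bound improves to $C\sqrt k$.*

*Proof.* Write $z=(t,x)$ and $z'=(s,y)$. For $\sqrt k\le\alpha\le1$ and $0<\varepsilon\le1/(8K)$, put

$$\Psi(z,z')=\psi_-(u(z))-\psi_+(v(z')),\qquad m(\alpha)=\sup_{z,z'}\Bigl\{\Psi(z,z')-\frac{|z-z'|^2}{2\alpha}\Bigr\}.$$

The function $m$ is nondecreasing, with values in $[-3K,2K]$.

Let $h_*$ be the least positive number among $h,h'$, and put $\beta=\varepsilon kh_*$. Choose $(z,z')$ attaining $m(\alpha)$ up to $\beta$. If one of the steps is zero, replace the corresponding point by an exact maximizer, keeping the other point fixed. Put

$$r=|z-z'|,\qquad\rho=r+r^2/\alpha.$$

Boundedness of $\Psi$ gives $r\le C\sqrt\alpha$.

**Step 1.** We claim that

$$m(\alpha)\le C\bigl(\varepsilon+\rho/\varepsilon+k/\alpha\bigr)+\omega(r),\tag{3.1}$$

and that $\rho/\varepsilon$ can be replaced by $\rho$ under H$_{tr}$. It suffices to bound $\Psi=\Psi(z,z')$. There are three cases.

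First, if $t=T$ or $s=T$, then $\Psi\le u(z)-v(z')\le Cr+\omega(r)$.

Second, suppose $t,s<T$, and $u(z)\le M_1u(z)$ or $v(z')\ge N_1v(z')$. Either $\Psi\le Lr$, or Lemma 3.1 applies to $u(t,\cdot)$ and $v(s,\cdot)$. In the latter case $|x'-y'|\le C|x-y|$. Inserting $(t,x')$ and $(s,y')$ in the definition of $m(\alpha)$ yields

$$2\varepsilon c_0\Psi\le\beta+2Lr+Cr^2/\alpha.$$

Under H$_{tr}$ the last two terms are absent, since $L=0$ and $x'-y'=x-y$.

In the remaining case, apply Lemma 3.3 to $u$ and $v$ with the test functions $|\cdot-z'|^2/(2\alpha)$ and $-|z-\cdot|^2/(2\alpha)$. Their gradients at $z$ and $z'$ coincide. For $p=(x-y)/\alpha$ we have $|H(z,p)-H(z',p)|\le C\rho$. Subtracting the two inequalities gives

$$\lambda\Psi\le C(\varepsilon+\rho+k/\alpha)+2\beta/h_*.$$

This proves the claim. Also, for any two points $z_1,z_2$ at distance at most $\sqrt k$,

$$u(z_1)-v(z_2)\le m(\alpha)+2\varepsilon K^2+k/(2\alpha).\tag{3.2}$$

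**Step 2.** In the general case, take $\varepsilon=|\log k|^{-1/2}$ and $J=\lfloor\frac14\log_2(1/k)\rfloor$. Among the numbers $\alpha=2^j\sqrt k$, $0\le j<J$, one satisfies $m(2\alpha)-m(\alpha)\le5K/J$. For this $\alpha$,

$$\frac{r^2}{4\alpha}\le m(2\alpha)-m(\alpha)+\beta\le\frac{C}{|\log k|},\qquad r\le Ck^{1/8}.$$

Hence $\rho\le C/|\log k|$, and (3.1) and (3.2) give the first bound.

**Step 3.** For the second bound, take $\alpha=\varepsilon=\sqrt k$. Compare $z'$ with $(s'',x)$, where $s''\in I_{h'}$ and $|s''-t|\le k$. Lemma 3.2 gives

$$\frac{r^2}{2\alpha}\le\frac{k^2}{2\alpha}+C(r+k)+\beta.$$

Thus $r\le C\alpha$ and $\rho\le C\alpha$. We may take $\omega(r)=Cr$. The improved form of (3.1), together with (3.2), gives $C\sqrt k$. ∎

### 3.3 Existence and Uniqueness

**Theorem 3.2.** *Equation (HJBI$^*$) has a unique BUC viscosity solution $v^*$. Every BUC sub-solution $u$ with $u(T)\le G$ satisfies $u\le v^*$, and every BUC super-solution $v$ with $v(T)\ge G$ satisfies $v\ge v^*$. For small $h$,*

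$$|u_h-v^*|\le CE(h)\quad\text{on }I_h\times\mathbb R^n.$$

*Proof.* Extend $u_h$ to $[0,T]$ by its value at the first grid time not smaller than $s$. Theorem 3.1, used in both directions, gives $\|u_h-u_{h'}\|\le CE(h)$ for $h'\le h$. So $u_h$ converges uniformly, at the stated rate, to some $v^*$ with $v^*(T)=G$. Taking $h=h'\to0$ with $k$ fixed gives $|v^*(z)-v^*(z')|\le CE(k)$ for $|z-z'|<\sqrt k$. Hence $v^*$ is BUC. The inequalities $M_1v^*\le v^*\le N_1v^*$ follow from uniform convergence.

Let $v^*-\phi$ have a local maximum at a point $\bar z\in[0,T)\times\mathbb R^n$ where $v^*>M_1v^*$. By the usual reductions, we may assume that $\phi$ is $C^2$ with bounded second derivatives, and that every maximizing sequence of $v^*-\phi$ converges to $\bar z$. Let $z_h$ maximize $u_h-\phi$ on $I_h\times\mathbb R^n$ up to $h^2$. Then $z_h\to\bar z$, and $u_h(z_h)>M_1u_h(z_h)$ for small $h$. Lemma 3.3 with $\varepsilon=0$ gives the sub-solution inequality in the limit. The super-solution inequality is obtained in the same way.

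Finally, let $u$ be a BUC sub-solution with $u(T)\le G$. After enlarging $K$, apply Theorem 3.1 to $u$ and $u_h$, and let $h\to0$. This gives $u\le v^*$. Super-solutions are treated symmetrically. ∎

## 4 Convergence of the Damped Scheme for Reversible Impulses

We first show that reversibility builds the truncation into the damped scheme.

**Lemma 4.1.** *Assume H$_{rev}$. For $0<\mu<1$, the function $w=R_\mu a$ satisfies*

$$w=\min\{N_\mu w,\max\{M_\mu w,a\}\}.$$

*Proof.* Under H$_{rev}$, every operator can be written as a supremum over $y$ or an infimum over $x$, with price $d=d(x,y)<\infty$. Let $\tau>0$.

**Step 1.** *If $w(x)\le\mu Mw(x)$, then $w(x)\le M_\mu w(x)$.* Choose $y$ with $w(x)\le\mu(w(y)-d)+\tau$. Since $w\le\mu Nw$, we have $w(y)\le\mu(w(x)+d)$. Combining the two inequalities gives

$$w(x)\le-\frac{\mu d}{1+\mu}+\frac{\tau}{1-\mu^2}.$$

Thus $w(x)\le M_\mu w(x)+\tau/(1-\mu^2)$. Let $\tau\to0$.

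**Step 2.** *If $w(y)=\mu Nw(y)$, then $w(y)\ge N_\mu w(y)$.* Choose $x$ with $w(y)\ge\mu(w(x)+d)-\tau$. If $w(x)\ge\mu Mw(x)$, then $w(x)\ge\mu(w(y)-d)$, and so

$$w(y)\ge\frac{\mu d}{1+\mu}-\frac{\tau}{1-\mu^2}.$$

Otherwise (2.1) gives $w(x)=\mu Nw(x)$. By the triangle inequality,

$$w(y)\le\mu(Nw(x)+d)=w(x)+\mu d.$$

It follows that $w(x)\ge-\tau/(1-\mu)$, and hence $w(y)\ge\mu d-\tau/(1-\mu)$. In both cases $w(y)\ge N_\mu w(y)-\tau/(1-\mu)$. Let $\tau\to0$.

**Step 3.** We have $w\le\mu Nw\le N_\mu w$. At each point, either $w\ge\mu Mw\ge M_\mu w$, or $w=\mu Nw$ and Step 2 gives $w\ge N_\mu w>M_\mu w$. Thus $M_\mu w\le w\le N_\mu w$.

Where $w>a$, equation (2.1) and Step 1 give $w=M_\mu w$. Where $w<a$, equation (2.1) and Step 2 give $w=N_\mu w$. So $w$ is the projection of $a$ on $[M_\mu w,N_\mu w]$, as claimed. ∎

The damping produces an error of order $1-\mu$ at each impulse, and there is no bound on the number of impulses. The next change of unknown shows that these errors do not accumulate. For $\mu$ close to $1$, put

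$$B=\frac1{\mu-(1-\mu)K/c_0},\qquad A=1+\frac1\mu-B,\qquad\sigma(p)=\begin{cases}Ap,&p\ge0,\\ Bp,&p\le0.\end{cases}$$

Then $0<A\le1\le B$ and $B-A\le C(1-\mu)$.

**Lemma 4.2.** *If $\|w\|\le K$, then $\sigma(N_\mu w)\le N_1(\sigma(w))$ and $\sigma(M_\mu w)\le M_1(\sigma(w))$. The reverse inequalities hold for $\tilde\sigma(p)=-\sigma(-p)$.*

*Proof.* Let $d\ge c_0$ and $d_*=\mu d/(1+\mu)$. Then

$$\mu(d-d_*)=d_*,\qquad(A+B)d_*=d,\qquad Ad_*\le d/2\le Bd_*.$$

Since $\sigma$ is continuous and increasing, it suffices to show, for $p\ge-K$,

$$A\max\{\mu(p+d),d_*\}\le\max\{\sigma(p)+d,\ d/2\},\tag{4.1}$$

$$B\min\{\mu(p-d),-d_*\}\le\min\{\sigma(p)-d,\ -d/2\}.\tag{4.2}$$

For $p\le-d_*$, the left side of (4.1) is $Ad_*\le d/2$. The inequality $A\mu(p+d)\le\sigma(p)+d$ is an equality at $p=-d_*$, and it is clear for $p\ge0$. Both sides are affine on $[-d_*,0]$, so it holds there too. This proves (4.1).

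The left side of (4.2) is at most $-Bd_*\le-d/2$. For $p\ge d_*$ it equals $Ad_*-d\le\sigma(p)-d$. For $-K\le p\le0$ we need $B\mu(p-d)\le Bp-d$. This holds because

$$(B\mu-1)d=B(1-\mu)Kd/c_0\ge B(1-\mu)|p|.$$

Affine interpolation covers $[0,d_*]$, which proves (4.2). The statement for $\tilde\sigma$ follows by changing signs and exchanging the players. ∎

**Theorem 4.1 (Selection Theorem).** *Assume H$_{rev}$. For every damping function $\Phi$ and all small $h$,*

$$|v_h-v^*|\le C\bigl(1-\Phi(h)+E(h)\bigr)\quad\text{on }I_h\times\mathbb R^n.$$

*Moreover, $v^*$ is a viscosity solution of (HJBI).*

*Proof.* Put $\mu=\Phi(h)$. By Lemmas 4.1 and 4.2, for $s<T$ the function $W=\sigma(v_h(s))$ satisfies

$$W\le\min\bigl\{N_1W,\max\{M_1W,\ \sigma(S_h^sv_h(s+h))\}\bigr\}.$$

Let $e(s)=\sup(\sigma(v_h(s))-u_h(s))^+$. Proposition 3.1 and Lemma 2.1 give

$$e(s)\le(1-\lambda h)e(s+h)+C(1-\mu)h.$$

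Since $\sigma\le\mathrm{id}$, we have $e(T)=0$. Hence $e\le C(1-\mu)$, and so $v_h\le u_h+C(1-\mu)$. Using $\tilde\sigma$ gives $v_h\ge u_h-C(1-\mu)$. The estimate now follows from Theorem 3.2.

For the last assertion, fix a time, and suppose $v^*(y)-v^*(x)>d=d(x,y)$. Then $v^*\le N_1v^*$ forces $v^*(y)\le d/2$, and $v^*\ge M_1v^*$ forces $v^*(x)\ge-d/2$. This is a contradiction. Therefore

$$M_1v^*\le Mv^*\le v^*\le Nv^*\le N_1v^*.$$

The obstacle inequalities of (HJBI) thus hold. Wherever (HJBI) requires a differential inequality, (HJBI$^*$) requires it too. ∎

**Remark 4.1.** Under H$_{rev}$, an impulse of player-$\eta$ from $y$ to $x$ realizes $v^*(y)=N_1v^*(y)$ exactly when $v^*(y)=v^*(x)+d(x,y)$ and $|v^*(x)|\le|v^*(y)|$. The symmetric statement holds for player-$\xi$. So the damping adds one rule to (HJBI): *an impulse counts only if it does not increase $|v|$.* If $|v|$ is read as a radius, then between points of opposite sign these are the hard-core and smaller-neighbour conditions of the lilypond model [11].

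## 5 Application to Equal Fixed Costs

Take $n=1$, $b=0$, $f=\lambda\sin y$, $G=0$ and $\lambda T>\log2$. Each player may make any translation at price $1$, so H$_{rev}$ and H$_{tr}$ hold. For $\kappa\in[-1,1]$, put

$$\gamma(s)=1-e^{-\lambda(T-s)},\qquad e_\pm=\pm\tfrac12+\kappa\bigl(\gamma-\tfrac12\bigr),\qquad v^\kappa=\min\{e_+,\max\{e_-,\gamma\sin y\}\}.$$

**Proposition 5.1.**

1. *The distinct functions $v^\kappa$ are all BUC viscosity solutions of (HJBI), and $v^*=v^0$.*
2. *For small $h$, $\ \sup|v_h-v^*|\ge(1-\Phi(h))/4$.*
3. *For the data $(f+\lambda,G+1)$, the scheme converges to $v^{\kappa}+1$ with $\kappa=-1$.*

*Proof.* 1. Put $F[w]=-\partial_sw+\lambda(w-\sin y)$. Then

$$F[\gamma\sin y]=0,\qquad F[e_\pm]=\lambda\Bigl(\frac{\kappa\pm1}2-\sin y\Bigr).$$

We have $e_+-\gamma(\kappa+1)/2=(1-\kappa)(1-\gamma)/2\ge0$. Hence, for $s<T$, $F[e_+]\le0$ wherever $\gamma\sin y\ge e_+$. Likewise $F[e_-]\ge0$ wherever $\gamma\sin y\le e_-$.

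When $\gamma<\frac12$, we have $v^\kappa=\gamma\sin y$, and neither obstacle is touched. When $\gamma\ge\frac12$, we have $Mv^\kappa=e_-$ and $Nv^\kappa=e_+$. Near a point where $v^\kappa>e_-$, the function equals $\min\{e_+,\gamma\sin y\}$. The gradient of a test function touching from above is a convex combination of the gradients of the active branches. So $F\le0$ there in the viscosity sense. The super-solution property is symmetric.

For $\kappa=0$ we have $M_1v^0=Mv^0$ and $N_1v^0=Nv^0$. Thus $v^0$ solves (HJBI$^*$).

2. Put $\mu=\Phi(h)$, and let $\Pi$ be the projection on $[-\mu/(1+\mu),\mu/(1+\mu)]$. If $\sup a=-\inf a$, substitution in (2.1) shows that $R_\mu a=\Pi(a)$. By induction,

$$v_h(T-jh,y)=\Pi\bigl((1-(1-\lambda h)^j)\sin y\bigr).$$

At $y=\pi/2$ and any grid time with $\gamma\ge\frac12$, the error is $\frac12-\frac{\mu}{1+\mu}\ge\frac{1-\mu}4$.

3. For $\kappa=-1$, the function $v^\kappa=\min\{1-\gamma,\gamma\sin y\}$ satisfies $F\le0$ everywhere in the viscosity sense. Also $v^\kappa+1\ge0$, so $N_1$ and $N$ agree on $v^\kappa+1$. Together with item 1, this shows that $v^\kappa+1$ solves (HJBI$^*$) for the new data. Apply Theorem 4.1. ∎

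**Remark 5.1.** The change of data in item 3 adds exactly $1$ to the payoff of every play. It does not add $1$ to the limit of the scheme. The limit therefore cannot equal the lower value of the game for all data, nor the upper value for all data.

## 6 Divergence for Nearly Reversible Impulses

**Theorem 6.1 (Divergence Theorem).** *Let $n=2$, $\lambda=1$, $T=6$, $b=0$ and $G=0$, and let both players use all translations of $\mathbb R^2$. There is a bounded, Lipschitz, sign-changing gain $f=f(y)$ with the following property. For each $\delta>0$ there are Lipschitz, state-independent costs $c,\chi:\mathbb R^2\to[1,\frac74]$, with $|c(\xi)-\chi(-\xi)|\le\delta$, such that for every damping function and any $s_h\in I_h\cap[0,1]$,*

$$\limsup_{h\to0}v_h(s_h,(0,-1))-\liminf_{h\to0}v_h(s_h,(0,-1))\ge\tfrac1{20}.$$

Costs with values in $[1,\frac74]$ are strictly subadditive. In particular, the pair $(c,c(-\,\cdot))$ satisfies H$_{rev}$, and it lies within $\delta$ of $(c,\chi)$.

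### 6.1 Construction of the Game

Write $y=(x,\ell)$, $\zeta(x)=\min\{1,(1+2x)^+\}$ and $\Delta(\ell)=(1-|\ell|)^+$. Let

$$f(x,\ell)=\tfrac34\Bigl[\zeta(x)\bigl(\Delta(\ell-1)-\Delta(\ell+1)\bigr)+\Delta(\ell-4)-\Delta(\ell+4)\Bigr].$$

This function is $2$-Lipschitz, and $|f|\le\frac34$. For $j\ge1$ put $r_j=1000^{-j}$, and let

$$Z_0=\{0\}\cup\{r_j:j\text{ even}\},\qquad Z_1=\{0\}\cup\{r_j:j\text{ odd}\}.$$

The *basic moves* are the following.

| Player | At price $\frac98+r^2$ | At price $1$ |
|---|---|---|
| $\xi$ | $(r,5)$, $r\in Z_0$ | $(-1,2)$ |
| $\eta$ | $(r,-5)$, $r\in Z_1$ | $(-1,-2)$ |

Let $c^\circ(\xi)$ be the minimum of $\frac74$ and $\inf_e\{\text{price}(e)+2|\xi-e|\}$, where $e$ runs over the basic moves of player-$\xi$. Define $\chi^\circ$ likewise, and set

$$c(\xi)=\min\{c^\circ(\xi),\chi^\circ(-\xi)+\delta\},\qquad\chi(\eta)=\min\{\chi^\circ(\eta),c^\circ(-\eta)+\delta\}.$$

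These costs are Lipschitz and satisfy the bounds in the theorem.

The idea is that each player can leave an unfavourable exchange of impulses by drifting to the right. The efficient speed is of order $\sqrt{1-\mu}$, and such a speed belongs to the two players alternately as $\mu\to1$.

Let $w_\mu$ solve (2.1) with $a=f$ and the costs $c^\circ,\chi^\circ$. Denote its restrictions to the lines $\ell=1,4,-1,-4$ by $P,\tilde P,Q,\tilde Q$.

**Lemma 6.1.** *For $\mu$ close to $1$, the function $w_\mu$ also solves (2.1) with $a=f$ and the costs $c,\chi$. Moreover,*

$$\begin{aligned}
P(x)&=\min\Bigl\{\tfrac34\zeta(x),\ \mu(Q(x-1)+1),\ \mu\inf_{r\in Z_1}\bigl(\tilde Q(x+r)+\tfrac98+r^2\bigr)\Bigr\},\\
\tilde P(x)&=\min\Bigl\{\tfrac34,\ \mu\inf_{r\in Z_1}\bigl(Q(x+r)+\tfrac98+r^2\bigr)\Bigr\},\\
Q(x)&=\max\Bigl\{-\tfrac34\zeta(x),\ \mu(P(x-1)-1),\ \mu\sup_{r\in Z_0}\bigl(\tilde P(x+r)-\tfrac98-r^2\bigr)\Bigr\},\\
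\tilde Q(x)&=\max\Bigl\{-\tfrac34,\ \mu\sup_{r\in Z_0}\bigl(P(x+r)-\tfrac98-r^2\bigr)\Bigr\}.
\end{aligned}\tag{6.1}$$

*Proof.* Write $w=w_\mu$, and let $M^\circ,N^\circ$ be the operators with costs $c^\circ,\chi^\circ$. Since $|w|\le\frac34$, we have $M^\circ w<0<N^\circ w$. So $w$ is the projection of $f$ on $[\mu M^\circ w,\mu N^\circ w]$. In particular $w=0$ on the lines $\ell=\pm2$.

The function $w$ is $2$-Lipschitz, because $R_\mu$ is nonexpansive and commutes with translations. Hence $M^\circ w$ and $N^\circ w$ can be computed using only the basic moves and the moves at price $\frac74$. For $\mu>\frac34$, the latter contribute terms outside $[-\frac34,\frac34]$ to (2.1) and can be omitted. So can the moves landing on $\ell=\pm2$. This gives (6.1).

Suppose also that $\frac34(1-\mu^2)\le\mu\delta$. From $w(y+\xi)\le\mu(w(y)+\chi^\circ(-\xi))$ we get

$$\mu\bigl(w(y+\xi)-\chi^\circ(-\xi)-\delta\bigr)\le\mu^2w(y)-\mu\delta\le w(y).$$

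Thus $\mu Mw\le w$, and symmetrically $w\le\mu Nw$. The interval $[\mu Mw,\mu Nw]$ lies inside the previous one and still contains $w$. So $w$ is also the projection of $f$ on it. ∎

### 6.2 Oscillation of the Values

**Lemma 6.2.** *Let $j$ be large, $\nu=r_j$ and $\mu=1-\nu^2$. If $j$ is even, then $Q(0)\ge-\frac{15}{32}-4\nu$. If $j$ is odd, then $Q(0)\le-\frac{17}{32}$.*

*Proof.* Let $j$ be even. Each $r\in Z_1$ satisfies $r\ge1000\nu$ or $r\le\nu/1000$. Hence

$$20\nu r-r^2\le\nu^2/50\qquad(r\in Z_1).\tag{6.2}$$

Define

$$p(x)=\tfrac{17}{32}-20\nu x\quad(x\ge0),\qquad q(x)=-\tfrac{15}{32}+\min\{2\nu(x-2),\,20\nu(1-x)\}\quad(x>-\tfrac12).$$

Then $q<-\frac{15}{32}$, the slopes of $q$ are at least $-20\nu$, and its first branch is active for $x\le\frac{12}{11}$. Direct substitution gives

$$q(x-1)+1\ge p(x)+2\nu\quad(x>\tfrac12),\qquad p(x-1)-1\ge q(x)\quad(x\ge1).\tag{6.3}$$

Let $D\ge0$ be the least number such that $P\ge p-D$ and $Q\ge q-D$ on these domains. It is finite. We show that $D\le\mu D$.

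**Step 1.** Let $x\ge0$. We check that each term in the formula for $P(x)$ is at least $p(x)-\mu D$. The first term is $\frac34\ge p(x)$.

If $x\le\frac12$, then $Q(x-1)\ge0$, so the second term is at least $\mu\ge p(x)$. If $x>\frac12$, then by (6.3) it is at least $\mu(p(x)+2\nu-D)\ge p(x)-\mu D$.

For the third term, $0\in Z_0$ gives $\tilde Q(x+r)\ge\mu(p(x)-20\nu r-D-\frac98)$. By (6.2),

$$\mu\bigl(\tilde Q(x+r)+\tfrac98+r^2\bigr)\ge\mu^2p(x)+\tfrac98\mu\nu^2-\tfrac1{50}\nu^2-\mu D.$$

This is at least $p(x)-\mu D$, because $\mu^2p\ge p-\frac{17}{16}\nu^2$ and $\frac98\mu>\frac{17}{16}+\frac1{50}$.

**Step 2.** We show that $Q\ge q-\mu D$. Since $q<0$, it suffices to prove $Q\ge\mu(q-D)$. For $x\ge1$ this follows from (6.3) and the second term in the formula for $Q$.

For $-\frac12<x<1$ we have $q(x+\nu)=q(x)+2\nu^2$. Put

$$X=q(x)+\tfrac98+\bigl(2-\tfrac1{50}\bigr)\nu^2<\tfrac34.$$

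By (6.2), $Q(x+\nu+r)+\frac98+r^2\ge X-D$ for all $r\in Z_1$. Hence

$$\tilde P(x+\nu)\ge\mu(X-D)\ge X-\tfrac34\nu^2-D.$$

As $\nu\in Z_0$, we obtain $Q(x)\ge\mu(\tilde P(x+\nu)-\frac98-\nu^2)\ge\mu(q(x)-D)$.

**Step 3.** It follows that $D=0$. Thus $P(0)\ge\frac{17}{32}$ and $Q(0)\ge-\frac{15}{32}-4\nu$. For odd $j$, the functions $(-Q,-\tilde Q,-P,-\tilde P)$ solve (6.1) with $Z_0$ and $Z_1$ exchanged. The same argument then gives $-Q(0)\ge\frac{17}{32}$. ∎

*Proof of Theorem 6.1.* Let $h$ be small and $\mu=\Phi(h)$. Here $S_h^sw=(1-h)w+hf$. The function $w_\mu$ is the projection of $f$ on $[\mu Mw_\mu,\mu Nw_\mu]$. It is therefore also the projection of $(1-h)w_\mu+hf$ on that interval, so $w_\mu=R_\mu S_h^sw_\mu$. Since $R_\mu$ is nonexpansive,

$$\|v_h(s_h)-w_\mu\|\le\tfrac34(1-h)^{(6-s_h)/h}\le\tfrac34e^{-5}<\tfrac1{160}.$$

By the intermediate value theorem, there are $h_j\to0$ with $\Phi(h_j)=1-r_j^2$ for all large $j$. By Lemma 6.2, the oscillation along this sequence is at least $\frac1{16}-\frac2{160}=\frac1{20}$. ∎

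## 7 Conclusion

For reversible impulses whose prices satisfy the triangle inequality, every damping function selects the same solution of (HJBI), namely the solution of (HJBI$^*$). This solution can depend on where the zero of the payoff scale is placed. An arbitrarily small departure from reversibility can destroy convergence for all damping functions at once.

We leave two questions open:

1. Can the logarithmic rate be improved when the jumps or the costs depend on the state?
2. Does the scheme converge when just one of the players can undo every impulse of the other at no greater price?

## References

1. G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Anal.* 4 (1991).
2. I. Capuzzo-Dolcetta and H. Ishii, Approximate solutions of the Bellman equation of deterministic control theory, *Appl. Math. Optim.* 11 (1984).
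3. A. Cosso, Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities, *SIAM J. Control Optim.* 51 (2013); arXiv:1206.1219.
4. A. Davini, A. Fathi, R. Iturriaga and M. Zavidovique, Convergence of the solutions of the discounted Hamilton-Jacobi equation, *Invent. Math.* 206 (2016); arXiv:1408.6712.
5. A. Davini, A. Fathi, R. Iturriaga and M. Zavidovique, Convergence of the solutions of the discounted equation: the discrete case, *Math. Z.* 284 (2016); arXiv:1607.08295.
6. B. El Asri and H. Lalioui, Continuous and impulse controls differential game in finite horizon with Nash-equilibrium and application, arXiv:2208.01423 (2022).
7. N. El Farouq, Deterministic impulse control problems: two discrete approximations of the quasi-variational inequality, *J. Comput. Appl. Math.* 309 (2017).
8. O. Häggström and R. Meester, Nearest neighbor and hard sphere models in continuum percolation, *Random Structures Algorithms* 9 (1996).
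9. M. Heveling and G. Last, Existence, uniqueness, and algorithmic computation of general lilypond systems, *Random Structures Algorithms* 29 (2006).
10. H. Ishii, An example in the vanishing discount problem for monotone systems of Hamilton-Jacobi equations, arXiv:2006.02769 (2020).
11. G. Last and M. D. Penrose, Percolation and limit theory for the Poisson lilypond model, *Random Structures Algorithms* 42 (2013); arXiv:1008.0769.
12. M. Perninge, Zero-sum stochastic differential games of impulse control with random intervention costs, arXiv:2505.07666 (2025).
13. P. E. Souganidis, Approximation schemes for viscosity solutions of Hamilton-Jacobi equations, *J. Differential Equations* 59 (1985).
14. G. Vigeral, A zero-sum stochastic game with compact action sets and no asymptotic value, *Dyn. Games Appl.* 3 (2013); arXiv:1301.4540.
15. B. Ziliotto, Convergence of the solutions of the discounted Hamilton-Jacobi equation: a counterexample, *J. Math. Pures Appl.* 128 (2019); arXiv:1801.06008.
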